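# PRECOMPUTED RELAXATION PARAMETERS THAT GIVE SIRT THE WORST-CASE SPEED OF CONJUGATE GRADIENTS FOR EVERY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a SIRT method can semi-converge when its relaxation parameters are fixed before the data are seen and the noise error must be controlled in every step. For every matrix we construct one sequence of positive parameters, depending only on the singular values and on a prescribed bound for the smoothness. In exact arithmetic, every iterate obeys error bounds of Landweber type. For Hölder source conditions in the prescribed range, the discrepancy principle gives errors of optimal order, and the worst-case number of steps is at most a constant times that of CGLS for the same matrix. The constant does not depend on the matrix or the noise level. For an individual right-hand side, the step count exceeds that of CGLS on the worst nearby data by at most a nearly logarithmic factor, and a logarithmic factor is unavoidable. If the spectrum is replaced by an enclosure made of intervals, then the speed is of optimal order for that enclosure, and errors committed during the iteration are amplified only polynomially.

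**Key words.** SIRT methods, semi-convergence, relaxation parameters, conjugate gradients, Leja ordering, discrepancy principle

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction.

When an iterative method is applied to a discretized ill-posed problem with noisy data, the error typically decreases at first and grows later. The cost of a reconstruction is the number of steps spent in the first phase of this *semi-convergence* [18]. The Simultaneous Iterative Reconstruction Techniques (SIRT) need many such steps, but they are linear in the data and their propagation of noise is easy to control. The conjugate gradient method for least squares problems (CGLS) needs far fewer steps, because it adapts to the spectrum of the matrix. Its iterates, however, depend nonlinearly and even discontinuously on the data [5].

Elfving, Nikazad, and Hansen [7] sought relaxation parameters for SIRT that give fast semi-convergence, control the noise error, and need no training on test problems. Their two strategies are precomputed from the largest singular value. We show that, when the remaining singular values are also used, precomputed parameters make SIRT as fast in the worst case as any Krylov method, up to a constant factor. This includes every trained or adaptive choice of relaxation parameters.

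We begin with the notation. Let $A\in\mathbb R^{m\times N}$ be nonzero, and consider

$$Ax\simeq b,\qquad b=A\bar x+\delta b. \tag{1.1}$$

**ALGORITHM SIRT.** Start from $x^0=0$ and compute

$$x^{k+1}=x^k+\lambda_kA^TM(b-Ax^k),\qquad k=0,1,2,\ldots. \tag{1.2}$$

The symmetric positive definite matrix $M$ selects the method, for example Landweber's or Cimmino's. After multiplying (1.1) by a scalar multiple of $M^{1/2}$, we may and do assume that $M=I$ and $\|A\|\le1$. The noise level $\delta>0$ refers to the transformed system.

Let $B=A^TA$, and let $\Lambda$ be the set of nonzero eigenvalues of $B$. We write $\bar x^k$ for the iterates obtained with $\delta b=0$, and $T_k=\lambda_0+\cdots+\lambda_{k-1}$. The source sets and the Krylov spaces are

$$X_\mu=\{B^\mu w:\|w\|\le1\},\qquad \mathcal K_n(b)=\operatorname{span}\{A^Tb,BA^Tb,\ldots,B^{n-1}A^Tb\}.$$

The data (1.1) are called $(\mu,\delta)$-*admissible* if $\bar x\in X_\mu$ and $\|\delta b\|\le\delta$. For a fixed $\tau>1$, the discrepancy principle stops at the first index $k=k(b)$ with $\|b-Ax^k\|\le\tau\delta$. The corresponding index for CGLS, whose $n$th iterate minimizes the residual over $\mathcal K_n(b)$, is denoted by $k_{\rm CG}(b)$. Either index is $\infty$ if the inequality is never met.

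**THEOREM 1.1.** *Fix an integer $\nu\ge2$. For every $A$ there is a sequence of positive relaxation parameters, depending only on $\nu$ and $\Lambda$, with the following properties in exact arithmetic. (The sequence ends at the least squares solution of minimal norm, after which we put $\lambda_k=0$.)*

(a) *If $0<\mu\le\nu$ and the data are $(\mu,\delta)$-admissible, then for every $k\ge1$,*
$$\|\bar x^k-\bar x\|\le C\,T_k^{-\mu},\qquad \|x^k-\bar x^k\|\le\sqrt{2T_k}\,\delta .$$

(b) *If $0<\mu\le\nu$, $n\ge1$, and $k\ge12\lceil\nu/\mu\rceil n$, then*
$$\sup_{\bar x\in X_\mu}\|\bar x^k-\bar x\|\le\sup_{\bar x\in X_\mu}\operatorname{dist}\big(\bar x,\mathcal K_n(A\bar x)\big).$$

(c) *If $0<\mu\le\nu-\frac12$ and the data are $(\mu,\delta)$-admissible, then*
$$\|x^{k(b)}-\bar x\|\le C\delta^{2\mu/(2\mu+1)},\qquad k(b)\le C\sup\{k_{\rm CG}(b'): b'\text{ is }(\mu,\delta)\text{-admissible}\}.$$

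(d) *Let $0<\theta\le1$. For every $b\in\mathbb R^m$ with $\|b\|\ge\delta$, and with $L=2+\log(\|b\|/\delta)$,*
$$k(b)\le C\,L\log^2L\ \sup_{\|b'-b\|\le\theta\delta}k_{\rm CG}(b').$$

*The constants $C$ depend at most on $\mu,\nu,\tau,\theta$.*

The bounds in (a) have the form of those for $T_k$ steps of Landweber's method with $\lambda=1$. The other parts show how quickly the iteration advances. The rate in (c) is the optimal order under the source condition [8]. Part (d) needs no source condition.

That a good polynomial of each degree exists for a given spectrum is classical [9]. The difficulty is that SIRT must build it from linear factors, some of them very large on the spectrum, and every partial product is an iterate that may be returned. Our main tool, Proposition 2.4, bounds the partial products of an extremal polynomial on an arbitrary compact subset of $[0,1]$ by their values at its zeros, with the constant $4$.

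The paper is organized as follows. Section 2 expresses the two error components through polynomials and analyzes the partial products. Section 3 reviews earlier strategies, defines the new one, and proves Theorem 1.1. Section 4 treats errors committed during the iteration, and shows that one Lanczos run can replace the singular values.

## 2. Analysis of semi-convergence.

Throughout, $E$ is a compact set with $\Lambda\subseteq E\subseteq[0,1]$, and $E^+=E\setminus\{0\}$. Theorem 1.1 concerns $E=\Lambda$. Larger sets are used in Section 4.

### 2.1. The error in the kth iterate.

Let $r_k(t)=\prod_{j<k}(1-\lambda_jt)$, and let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$ with $\sigma_j>0$. From (1.2),

$$b-Ax^k=r_k(AA^T)b,\qquad \bar x-\bar x^k=r_k(B)\bar x,\qquad x^k-\bar x^k=\sum_j\frac{1-r_k(\sigma_j^2)}{\sigma_j}(u_j^T\delta b)\,v_j. \tag{2.1}$$

As in [7], we call the last two vectors the *iteration error* and the *noise error*.

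Suppose that the parameters are nonnegative and that $|r_j|\le1$ on $\Lambda$ for all $j\le k$. Since $1-r_k(t)=t\sum_{j<k}\lambda_jr_j(t)$, we have $|1-r_k(t)|\le\min(2,T_kt)\le\sqrt{2T_kt}$ on $\Lambda$. Hence

$$\|x^k-\bar x^k\|\le\sqrt{2T_k}\,\|\delta b\|. \tag{2.2}$$

No upper bound on the individual parameters is needed here.

### 2.2. Extremal polynomials.

Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. For $n\ge1$ and $\mu>0$ define

$$\rho_n(\mu)=\Big(\min_{p\in\Pi_n}\max_{t\in E}t^\mu|p(t)|\Big)^{1/\mu},\qquad \rho_n=\rho_n(\nu).$$

Write $\rho=\rho_n(\mu)$. If $E^+$ has at most $n$ points, then $\rho=0$, and we take $P(t)=\prod_{y\in E^+}(1-t/y)$ as the extremal polynomial.

Otherwise $\rho>0$, and for a minimizer $P$ the function $t^\mu P(t)$ takes the values $\pm\rho^\mu$ alternately at $n+1$ points of $E^+$. This is Chebyshev's alternation theorem: with fewer points, some $q$ of degree less than $n$ would have the sign of $P$ at all extreme points, and subtracting a small multiple of $tq(t)$ would improve $P$. Consequently $P$ has $n$ simple zeros $y_i$, and

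$$0<\xi_0<y_1<\xi_1<\cdots<y_n<\xi_n,\qquad \xi_i\in E,\qquad \xi_i^\mu P(\xi_i)=(-1)^i\rho^\mu. \tag{2.3}$$

Let $\ell_0,\ldots,\ell_n$ be the Lagrange basis for the nodes $\xi_i$.

**LEMMA 2.1.** *We have $|P(t)|\le\min\{1,(\rho/t)^\mu\}$ on $E^+$. If $\rho>0$, then*

$$\xi_0\ge\rho,\qquad \sum_{i=1}^n\frac1{y_i}\le\frac{\mu}{e\rho},\qquad \sum_{i=0}^n\frac{|\ell_i(0)|}{\xi_i^\mu}=\frac1{\rho^\mu}. \tag{2.4}$$

*Proof.* The case $\rho=0$ is trivial. Let $\rho>0$ and $S=\sum1/y_i$. On $[0,y_1)$ we have $0<P(t)\le e^{-St}$. Thus
$$\rho^\mu\le\xi_0^\mu e^{-S\xi_0}\le\big(\mu/(eS)\big)^\mu,$$
which gives the two inequalities in (2.4). It also follows that $|P|\le1$ on $[0,\rho]$, and the bound $(\rho/t)^\mu$ holds by definition. Finally, $\ell_i(0)$ has the sign $(-1)^i$, so the identity follows from (2.3) and $1=\sum\ell_i(0)P(\xi_i)$. ☐

**LEMMA 2.2.** *Let $n\ge1$ and $\mu>0$.*

(a) *If $q\ge\nu/\mu$ is an integer, then $\rho_{qn}\le\rho_n(\mu)$.*

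(b) *If $n'\ge n$, then $\rho_{n'}\le6\nu(n/n')\rho_n$.*

(c) *If $p\in\Pi_n$ and $|p|\le\gamma$ on $E$, then $|1-p(t)|\le(1+\gamma)t/\rho_n(1)$ for $0<t\le\rho_n(1)$.*

(d) *If $E=\Lambda$, then there is a unit vector $w$ with $\|B^\mu p(B)w\|\ge\rho_n(\mu)^\mu$ for all $p\in\Pi_n$.*

*Proof.* (a) By Lemma 2.1, the extremal polynomial for $\rho=\rho_n(\mu)$ satisfies $|P(t)|^q\le\min(1,\rho/t)^{q\mu}\le(\rho/t)^\nu$ on $E^+$.

(b) We may assume $\rho=\rho_n>0$ and $n'\ge3n$. Let $P$ be extremal for $\rho_n$, and put $R(t)=(1-t/(2\rho))P(t)$. For $t\in E$, Lemma 2.1 gives $|R(t)|\le e^{-t/(2\rho)}$ if $t\le2\rho$, and $|R(t)|\le1/2$ otherwise. Hence, for every integer $q\ge1$,
$$t^\nu|P(t)R(t)^q|\le\max\Big\{\Big(\frac{2\nu\rho}{eq}\Big)^\nu,\ 2^{-q}\rho^\nu\Big\}\le\Big(\frac{\nu\rho}{q}\Big)^\nu .$$
The degree of $PR^q$ is at most $3qn$. Take $q=\lfloor n'/(3n)\rfloor\ge n'/(6n)$.

(c) Use the nodes (2.3) for $\mu=1$. The polynomial $g(t)=(1-p(t))/t$ satisfies $|g(\xi_i)|\le(1+\gamma)/\xi_i$. For $0<t\le\xi_0$ we have $|\ell_i(t)|\le|\ell_i(0)|$. Interpolation and (2.4) give $|g(t)|\le(1+\gamma)/\rho_n(1)$.

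(d) Assume $\rho=\rho_n(\mu)>0$. Let $w$ have the component $w_i=(\rho^\mu|\ell_i(0)|/\xi_i^\mu)^{1/2}$ along a unit eigenvector for $\xi_i$, for $i=0,\ldots,n$. Then $\|w\|=1$ by (2.4). From $1=\sum\ell_i(0)p(\xi_i)$ and the Cauchy–Schwarz inequality,
$$\rho^\mu\le\sum_iw_i^2\,\xi_i^\mu|p(\xi_i)|\le\|B^\mu p(B)w\|. \qquad ☐$$

Part (d) is a weighted form of Greenbaum's result [9] that the min-max bound for conjugate gradients is attained.

### 2.3. Analysis of the partial products.

In this subsection $P$ is the extremal polynomial for $\rho=\rho_n$, $Y$ is the set of its zeros, and $d=|Y|\le n$. We arrange $Y$ in a weighted Leja order. Put $H_0=1$, and for $i=0,\ldots,d-1$ let

$$z_i\in\arg\max_{y\in Y}f_i(y),\qquad f_i(t)=t^{\nu+1}|H_i(t)|,\qquad H_{i+1}(t)=(1-t/z_i)H_i(t). \tag{2.5}$$

Each zero is chosen once, so $H_d=P$. Define
$$s_i=\Big(\max_{y\in Y}y^\nu|H_i(y)|\Big)^{1/\nu}>0,\qquad 0\le i<d.$$
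The exponent in (2.5) exceeds $\nu$ by one, which makes these numbers monotone.

**LEMMA 2.3.** *We have $s_0\ge s_1\ge\cdots\ge s_{d-1}$ and $z_i\ge s_i$.*

*Proof.* Let $\gamma\in\{0,\nu\}$ and $y\in Y$. If $y\le z_i$, then $|H_{i+1}(y)|\le|H_i(y)|$. If $y>z_i$, then by (2.5)
$$y^\gamma|H_{i+1}(y)|\le y^\gamma\,\frac y{z_i}\Big(\frac{z_i}y\Big)^{\nu+1}|H_i(z_i)|\le z_i^\gamma|H_i(z_i)|.$$
So $\max_Yy^\gamma|H_i(y)|$ does not increase with $i$. For $\gamma=\nu$ this is the first claim. For $\gamma=0$ it gives $|H_i|\le1$ on $Y$. A point $y$ attaining $s_i$ therefore satisfies $y\ge s_i$, and
$$z_i^{\nu+1}\ge f_i(z_i)\ge f_i(y)=ys_i^\nu\ge s_i^{\nu+1}.\qquad ☐$$

We next pass from $Y$ to $E$. For $u<t<v$ put
$$\alpha=\frac{t-u}{v-u},\qquad\beta=\frac{v-t}{v-u},\qquad h=\frac{(t-u)(v-t)}{v-u}\le\min(t-u,\,v-t).$$
If a polynomial $g$ has only real zeros and none in $[u,v]$, then $\log|g|$ is concave on $[u,v]$. This fact and the inequality between the geometric and arithmetic means give

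$$|g(t)|\ge|g(u)|^\beta|g(v)|^\alpha,\qquad (t-u)^\beta(v-t)^\alpha\le2h. \tag{2.6}$$

**PROPOSITION 2.4.** *Let $H$ be the product of any proper subset of the factors $1-t/y$, $y\in Y$. Then*
$$\max_{t\in E}t^\nu|H(t)|\le4\max_{y\in Y}y^\nu|H(y)|.$$

*Proof.* If $\rho=0$, then $E^+=Y$. So let $\rho>0$, fix $t\in E^+\setminus Y$, and put $F(x)=x^\nu P(x)$. We first show that

$$|F(t)|\le2|t-y|\,|F'(y)|\qquad\text{for all }y\in Y. \tag{2.7}$$

Let $y=y_l$. If $t>y$, take $u=\xi_{l-1}$ and $v=\min(t,\xi_l)$. If $t<y$, take $u=\max(t,\xi_{l-1})$ and $v=\xi_l$. In both cases $|F(u)|$ and $|F(v)|$ are at least $|F(t)|$, by (2.3). Apply (2.6) to $g(x)=F(x)/(x-y)$ and the points $u<y<v$. This gives $|F'(y)|\ge|F(t)|/(2h)$ with $h\le|t-y|$, which is (2.7).

Now write $P=HQ$ and $\Gamma=\max_Yy^\nu|H(y)|$. At a zero $y$ of $Q$ we have $F'(y)=y^\nu H(y)Q'(y)$. By (2.7),

$$|Q'(y)|\ge\frac{|F(t)|}{2\Gamma|t-y|}. \tag{2.8}$$

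Suppose that all zeros of $Q$ lie on one side of $t$, and let $y$ be the nearest one. Every other factor of $Q$ is larger in modulus at $t$ than at $y$. Hence $|Q(t)|\ge|t-y||Q'(y)|\ge|F(t)|/(2\Gamma)$.

Otherwise $t$ lies between consecutive zeros $u<v$ of $Q$. Apply (2.6) to $g(x)=Q(x)/((x-u)(x-v))$, and then use (2.8):
$$|Q(t)|\ge h\,|Q'(u)|^\beta|Q'(v)|^\alpha\ge\frac{h\,|F(t)|}{2\Gamma(t-u)^\beta(v-t)^\alpha}\ge\frac{|F(t)|}{4\Gamma}.$$
In both cases $t^\nu|H(t)|=|F(t)|/|Q(t)|\le4\Gamma$. ☐

Inequality (2.7) is related to Last's estimate of spectral band widths by the derivative of the discriminant [14].

We also need lower bounds for the partial products. The idea of running a Leja sequence backwards and moving the evaluation point to the chosen nodes is due to Andrievskii and Nazarov [2]. We prove the weighted version that we use.

**LEMMA 2.5.** *Let $0\le i<d$ and $y\in Y\setminus\{z_0,\ldots,z_{i-1}\}$. Put $Z=\{z_0,\ldots,z_{i-1},y\}$ and $z_*=\min Z$. Then*

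$$f_i(y)\le\frac{4|y-\zeta|^2}{\operatorname{dist}(\zeta,Z)^2}\,f_i(\zeta)\qquad\text{if }\zeta>z_*,\ \zeta\notin Z, \tag{2.9}$$

$$f_i(y)\le\frac{y-\zeta}{z_*-\zeta}\,z_*^{\nu+1}H_i(\zeta)\qquad\text{if }0<\zeta<z_*. \tag{2.10}$$

*Proof.* For $0\le j\le i$, let $u_j<\zeta<v_j$ be the neighbors of $\zeta$ in $\{z_j,\ldots,z_{i-1},y\}$. A missing neighbor is taken to be $-\infty$ or $+\infty$. Put
$$a_j=\frac1{\zeta-u_j},\qquad c_j=\frac1{v_j-\zeta},\qquad\kappa_j=a_j+c_j,\qquad W_j=\frac{f_j(u_j)^{a_j/\kappa_j}f_j(v_j)^{c_j/\kappa_j}}{f_j(\zeta)}.$$
Here and below, a factor belonging to a missing neighbor has exponent zero and is omitted.

Fix $j<i$. Write $z=z_j$, $u=u_{j+1}$, $v=v_{j+1}$, $\beta=a_{j+1}/\kappa_{j+1}$, and $\alpha=1-\beta$. By (2.5),
$$W_{j+1}=\frac{f_j(u)^\beta f_j(v)^\alpha}{f_j(\zeta)}\,D,\qquad D=\frac{|z-u|^\beta|z-v|^\alpha}{|z-\zeta|}.$$

Suppose first that $z\notin(u,v)$. The neighbors are unchanged, so the first factor is $W_j$. If both neighbors are finite, then $\beta u+\alpha v=\zeta$, and the inequality of the means gives $D\le1$. If only one is finite, it lies between $z$ and $\zeta$, and again $D\le1$.

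Suppose next that $z\in(\zeta,v)$; the case $z\in(u,\zeta)$ is symmetric. Then $u_j=u$, $v_j=z$, and $c_j/\kappa_j\ge\alpha$. Since $z$ maximizes $f_j$ on $Y$, the first factor is at most $W_j$. Let $x=\kappa_j/\kappa_{j+1}>1$. If $u=-\infty$, then $D=x-1$. If $v=\infty$, then $D=x$. If both are finite, then
$$D\le c_j\big(\beta(z-u)+\alpha(v-z)\big)=\frac{a_{j+1}+2c_j-c_{j+1}}{\kappa_{j+1}}=2x-1\le x^2.$$

In all cases $W_{j+1}\le(\kappa_j/\kappa_{j+1})^2W_j$. If $\zeta<z_*$, then every $u_j$ is $-\infty$, and the exponent $2$ can be replaced by $1$.

Now multiply these inequalities, using $W_i=f_i(y)/f_i(\zeta)$ and $\kappa_i=1/|y-\zeta|$. If $\zeta>z_*$, then $\kappa_0\le2/\operatorname{dist}(\zeta,Z)$ and $u_0$ is finite. Since $f_0(t)=t^{\nu+1}$, the inequality of the means gives $W_0\le1$, and (2.9) follows. If $\zeta<z_*$, then $\kappa_0=1/(z_*-\zeta)$ and $W_0=(z_*/\zeta)^{\nu+1}$, which gives (2.10). ☐

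**PROPOSITION 2.6.** *We have $|H_i|\le1$ on $E$ for $0\le i\le d$. For $0\le i<d$,*

$$\max_{t\in E}t^\nu|H_i(t)|\le4s_i^\nu,\qquad\sum_{j=0}^i\frac1{z_j}\le\frac{2\nu}{s_i}. \tag{2.11}$$

*Proof.* The first inequality in (2.11) is Proposition 2.4. Since $\nu\ge2$, it gives $|H_i(t)|\le1$ for $t\in E$ with $t\ge2s_i$. For $t\le2s_i$ every factor of $H_i$ has modulus at most one, because $z_j\ge s_j\ge s_i$ for $j<i$. For $i=d$ use Lemma 2.1.

Let $S=\sum_{j<i}1/z_j$, and let $y$ attain $s_i$. For $i\ge1$, (2.10) with $\zeta=z_*/2$ gives $ys_i^\nu\le2yz_*^\nu H_i(z_*/2)$. Therefore
$$s_i^\nu\le2z_*^\nu e^{-Sz_*/2}\le2\Big(\frac{2\nu}{eS}\Big)^\nu .$$
Thus $S\le2\sqrt2\,\nu/(es_i)\le3\nu/(2s_i)$, and this also holds for $i=0$. Adding $1/z_i\le1/s_i\le\nu/(2s_i)$ completes the proof. ☐

In summary, the order (2.5) keeps every partial product bounded by one on $E$. It also admits a long step only after the iteration error has fallen to the corresponding level.

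## 3. Choice of relaxation parameters.

We first recall the closest earlier strategies. The $\Psi_1$ and $\Psi_2$ rules of [7], studied further in [6], keep $\lambda_k$ in the classical interval $(0,2/\sigma_1^2)$. Then $T_k$ grows at most linearly, and the order of convergence is no better than Landweber's. The line search of Dos Santos [4] depends on the data and behaves erratically under noise in the experiments of [7].

The $\nu$-methods [11] and Nesterov's scheme [13] are linear methods of optimal order. They need a second recurrence term and use only an interval containing the spectrum. CGLS is of optimal order [19] and can be faster than these methods by a power of $1/\delta$; see [8, 12].

Long steps taken from Chebyshev zeros go back to Young [23], and stable orderings to Lebedev and Finogenov [15]. Agarwal, Goel, and Zhang [1] bound all products of consecutive factors for such orderings on an interval that excludes zero. They also give a contractive ordering and suggest joining schedules of doubling length. Leja points were applied to Richardson's iteration on more general sets by Reichel [20], and were combined with spectral estimates in [3]. These works concern nonsingular systems and do not treat semi-convergence. For general smooth convex functions, no predetermined positive step sequence attains the optimal first-order rate at every step [22], so the least squares structure is essential below.

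### 3.1. The strategy.

For $j\ge0$, let *block $j$* be the list $1/z_0,\ldots,1/z_{d-1}$ given by (2.5) for $n=2^j$. Put
$$\omega_i=\lceil2^i/(i+1)^2\rceil,\qquad i\ge0.$$

**RELAXATION STRATEGY.** Proceed in rounds $J=0,1,2,\ldots$. In round $J$, for $j=0,1,\ldots,J$ in this order, use block $j$ as the next relaxation parameters, $\omega_{J-j}$ times in succession.

If a block with $\rho_{2^j}=0$ is completed, then $r_k$ vanishes on $E^+$. The iterate is then the least squares solution of minimal norm, and we put $\lambda_k=0$ from there on.

The repetition of short blocks resembles the universal restart schedule of Luby, Sinclair, and Zuckerman [16]. It is needed only in Section 3.3. Since $\sum_i\omega_i2^{-i}\le\pi^2/6+1<3$,

$$\text{rounds }0,\ldots,J\text{ contain fewer than }6\cdot2^J\text{ steps.} \tag{3.1}$$

**PROPOSITION 3.1.** *For all $k\ge0$, $t\in E^+$, $n\ge1$, and $0<\mu\le\nu$,*

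$$|r_k(t)|\le1,\qquad t^\mu|r_k(t)|\le4\Big(\frac{28\nu^2}{T_{k+1}}\Big)^\mu, \tag{3.2}$$

$$t^\mu|r_k(t)|\le\rho_n^\mu\qquad\text{if }k\ge12n. \tag{3.3}$$

*Proof.* After termination there is nothing to prove. Otherwise $r_k$ is a product of extremal polynomials, one for each completed block, and one partial product $H_i$ with $i<d$. By Proposition 2.6, each of these is bounded by one on $E$. Hence $|r_k|\le1$. It follows that $t^\mu|r_k|\le(t^\nu|r_k|)^{\mu/\nu}$, so we may assume $\mu=\nu$.

Let $\lambda_k$ belong to round $J$. Put $s=s_i$ if $J=0$, and $s=\min(s_i,\rho_{2^{J-1}})$ otherwise. In the latter case block $J-1$ has been completed. Thus $t^\nu|r_k(t)|\le4s^\nu$ by (2.11).

Every completed block has an index $j\le J-1$. By (2.4) and Lemma 2.2(b), its contribution to $T_{k+1}$ is at most
$$\frac{\nu}{e\rho_{2^j}}\le\frac{6\nu^2}{es}\cdot\frac{2^j}{2^{J-1}}.$$
By (3.1), the lengths $2^j$ of these blocks add up to less than $6\cdot2^J$. The current block contributes at most $2\nu/s$, by (2.11). Hence
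$$T_{k+1}\le(72\nu^2/e+2\nu)/s\le28\nu^2/s,$$
which proves (3.2).

For (3.3), choose $j$ with $n\le2^j<2n$. Block $j$ is completed within $12n$ steps, and $\rho_{2^j}\le\rho_n$. ☐

*Proof of Theorem* 1.1(a) *and* (b). Take $E=\Lambda$. Part (a) follows from (2.1), (2.2), and (3.2).

For (b), let $q=\lceil\nu/\mu\rceil$. By (3.3) and Lemma 2.2(a), the left-hand side is at most $\rho_{qn}^\mu\le\rho_n(\mu)^\mu$. Every $x\in\mathcal K_n(A\bar x)$ satisfies $\bar x-x=p(B)\bar x$ for some $p\in\Pi_n$. By Lemma 2.2(d), the right-hand side is therefore at least $\rho_n(\mu)^\mu$. ☐

### 3.2. Stopping by the discrepancy principle.

The bound (3.2) contains $T_{k+1}$ and not only $T_k$. This prevents a single long step from carrying the iteration far past the proper stopping point.

**THEOREM 3.2.** *Let $0<\mu\le\nu-\frac12$, and let the data be $(\mu,\delta)$-admissible. Then $k(b)$ is finite and*
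$$\|x^{k(b)}-\bar x\|\le C(\mu,\nu,\tau)\,\delta^{2\mu/(2\mu+1)}.$$
*If, for some $n\ge1$, $\gamma>0$, and $\mu'\in[\mu,\nu]$,*

$$\rho_n(\mu')\le\gamma\,\delta^{2/(2\mu+1)}, \tag{3.4}$$

*then $k(b)\le C(\mu,\nu,\tau,\gamma)\,n$.*

*Proof.* By (2.1) and $|r_k|\le1$,

$$\|b-Ax^k\|\le\delta+\max_{t\in E}t^{\mu+1/2}|r_k(t)|. \tag{3.5}$$

Lemma 2.2(b) gives $\rho_n\to0$, so $k(b)$ is finite by (3.3).

Assume (3.4), and let $q=\lceil\nu/\mu\rceil$. For every integer $q'\ge1$, Lemma 2.2(a) and (b) give
$$\rho_{q'qn}\le(6\nu\gamma/q')\,\delta^{2/(2\mu+1)}.$$
Choose $q'$ with $(6\nu\gamma/q')^{\mu+1/2}\le\tau-1$. Then (3.3) and (3.5) show that $k(b)\le12q'qn$.

For the error bound, let $k=k(b)$, $\bar x=B^\mu w$ with $\|w\|\le1$, and $v=r_k(B)w$. Then $\|v\|\le1$ and
$$\|B^{\mu+1/2}v\|=\|r_k(AA^T)(b-\delta b)\|\le(\tau+1)\delta.$$
Hölder's inequality gives
$$\|\bar x^k-\bar x\|=\|B^\mu v\|\le\big((\tau+1)\delta\big)^{2\mu/(2\mu+1)}.$$
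If $k=0$, there is no noise error. Otherwise the stopping test failed at $k-1$, so (3.5) and (3.2) give
$$(\tau-1)\delta<4(28\nu^2/T_k)^{\mu+1/2}.$$
Hence $T_k\le C\delta^{-2/(2\mu+1)}$, and (2.2) bounds the noise error by $C\delta^{2\mu/(2\mu+1)}$. ☐

*Proof of Theorem* 1.1(c). Only the bound on $k(b)$ remains. Let $n$ be the supremum in (c), which we may assume finite. If $n=0$, then $k(b)=0$. Otherwise take $w$ from Lemma 2.2(d) with exponent $\mu+\frac12$. The data $AB^\mu w$ are admissible, so CGLS reduces their residual to $\tau\delta$ within $n$ steps. Therefore $\rho_n(\mu+\frac12)^{\mu+1/2}\le\tau\delta$, which is (3.4). ☐

**REMARK 3.3.** The comparison does not depend on how the competitor is stopped. Suppose that any method with output in $\mathcal K_n(b)$ has error at most $\gamma^\mu\delta^{2\mu/(2\mu+1)}$ for all admissible data. Then (3.4) holds for $E=\Lambda$ with $\mu'=\mu$, by Lemma 2.2(d).

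For a general set $E$, apply Lemma 2.2(d) to a diagonal matrix whose squared singular values are the points (2.3). This shows that the strategy for $E$ is within a constant factor of any Krylov method in the worst case over all matrices with $\Lambda\subseteq E$.

**EXAMPLE 3.4.** Let $E=\Lambda=\{t_1>t_2>\cdots\}$ with $t_j\le j^{-2a}$, where $a\ge0$. Define $U_l\in\Pi_l$ by
$$U_l(\sin^2\phi)=\frac{\sin((2l+1)\phi)}{(2l+1)\sin\phi}.$$
If $\Lambda$ has more than $l$ points, the polynomial $U_l(t/t_{l+1})\prod_{j\le l}(1-t/t_j)$ shows that $\rho_{2l}(\frac12)\le t_{l+1}/(2l+1)^2$. By Lemma 2.2(a), $\rho_n=O(n^{-2-2a})$. Theorem 3.2 now gives, for $\delta\le1$,
$$k(b)\le C(\mu,\nu,\tau,a)\,\delta^{-1/((2\mu+1)(1+a))}.$$
This is the bound known for CGLS [8, 12], obtained here by a linear one-step method. The standard bounds are $\delta^{-2/(2\mu+1)}$ for Landweber's method and $\delta^{-1/(2\mu+1)}$ for the $\nu$-methods.

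The distinct squared singular values of the weighted Radon transform on the disk are proportional to $1/j$ [18]. For any truncation of its singular value expansion we may take $a=\frac12$, and our bound is the cube root of Landweber's.

### 3.3. Individual right-hand sides.

CGLS can exploit special features of one right-hand side, which a precomputed sequence cannot do. We now show that little of this advantage survives a perturbation of the data by a fraction of the noise level.

*Proof of Theorem* 1.1(d). Let $n$ be the supremum in (d). We may assume $1\le n<\infty$. Let $t_1,\ldots,t_m$ be the eigenvalues of $AA^T$, and let $b_j$ be the coordinates of $b$ in a corresponding orthonormal basis.

For a probability vector $(w_j)$, increase the modulus of each $b_j$ by $\theta\delta\sqrt{w_j}$. The resulting $b'$ satisfies $\|b'-b\|=\theta\delta$, so $k_{\rm CG}(b')\le n$. Hence
$$\min_{p\in\Pi_n}\sum_jp(t_j)^2\,(b_j^2+\theta^2\delta^2w_j)\le\tau^2\delta^2 .$$
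The sum is convex in $p$ and affine in $w$, and $w$ ranges over a compact simplex. By the minimax theorem, the maximum over $w$ and the infimum over $p$ may be interchanged. The infimum is attained, because the maximum over $w$ is coercive in the vector $(p(t_j))_j$. Thus a single $p\in\Pi_n$ satisfies

$$\|p(AA^T)b\|^2+\theta^2\delta^2\max_jp(t_j)^2\le\tau^2\delta^2. \tag{3.6}$$

In particular, $|p|\le\tau/\theta$ on $\Lambda$. Define $\eta\in(0,1)$ and $t_*$ by
$$\frac{\tau^2}{(1-\eta)^2}=\tau^2+\frac{\theta^2}2,\qquad t_*=\frac{\eta\,\rho_n(1)}{1+\tau/\theta}.$$
By Lemma 2.2(c) and $p(0)=1$, we have $p\ge1-\eta$ on $[0,t_*]$.

Let $b_*$ be the part of $b$ belonging to eigenvalues in $[0,t_*]$. If there is such an eigenvalue, then (3.6) gives $(1-\eta)^2(\|b_*\|^2+\theta^2\delta^2)\le\tau^2\delta^2$. Otherwise $b_*=0$. In both cases
$$\|b_*\|^2\le(\tau^2-\theta^2/2)\,\delta^2 .$$

By Lemma 2.2(a) and (b), there is an index $l$ with $2^l\le Cn$ and $\rho_{2^l}\le t_*/2$. By Lemma 2.1, the polynomial of block $l$ has modulus at most $1/4$ at all eigenvalues above $t_*$. Round $l+i$ uses this block $\omega_i$ times. At the end of that round, or at termination if this comes first,
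$$\|b-Ax^k\|^2\le\|b_*\|^2+16^{-\omega_i}\|b\|^2 .$$
The right-hand side is at most $\tau^2\delta^2$ once $\omega_i\ge C_1L$, where $C_1$ depends only on $\theta$. The least $i$ with $2^i/(i+1)^2\ge C_1L$ satisfies $2^i\le CL\log^2L$. By (3.1), $k(b)\le6\cdot2^{l+i}$, and (d) follows. ☐

**PROPOSITION 3.5.** *For every $K\ge1$ there is a matrix with the following property. For any real relaxation parameters chosen independently of the data, there is a unit vector $b$ such that, with $\delta=(32e)^{-2K}/(2\tau)$,*
$$k(b)>K,\qquad k_{\rm CG}(b')\le1\quad\text{whenever }\|b'-b\|\le\delta .$$
*Hence the factor $L\log^2L$ in Theorem* 1.1(d) *cannot be replaced by $o(L)$.*

*Proof.* Let $A$ be diagonal with squared entries $t_j=\frac12+\frac j{4K}$, $j=1,\ldots,2K$. If $b$ is the $j$th coordinate vector, then the polynomial $1-t/t_j$ annihilates $b$ and is bounded by one on the spectrum. This proves the claim for CGLS.

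For each nonzero $\lambda$ among $\lambda_0,\ldots,\lambda_{K-1}$, discard an index $j_0$ for which $t_{j_0}$ is nearest to $1/\lambda$. If $1/\lambda\in(0,2]$, then
$$|1-\lambda t_j|\ge\frac{|t_j-1/\lambda|}2\ge\frac{|j-j_0|}{16K}.$$
Otherwise $|1-\lambda t_j|\ge1/2$, so the final bound still holds. Consequently
$$\prod_{j\ne j_0}\min(1,|1-\lambda t_j|)\ge\frac{(j_0-1)!\,(2K-j_0)!}{(16K)^{2K-1}}\ge\frac{(2K-1)!}{(32K)^{2K-1}}\ge(32e)^{-2K}.$$
At least $K$ indices are never discarded. Multiplying over the parameters, we find one of them with
$$\prod_{l<K}\min(1,|1-\lambda_lt_j|)\ge(32e)^{-2K}=2\tau\delta .$$
For this $j$ we have $|r_k(t_j)|>\tau\delta$ for all $k\le K$. ☐

## 4. Computational aspects.

Once $E$ is given, each block requires a scalar weighted approximation problem and the ordering (2.5). No products with $A$ are involved, and the result serves all right-hand sides. Two questions remain: whether the long steps amplify rounding errors, and how to obtain $E$ without a singular value decomposition.

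### 4.1. Errors committed during the iteration.

For $E=\Lambda$ we make no claim of stability. A polynomial fitted to isolated eigenvalues can be extremely large next to them. The same effect appears in the analysis of conjugate gradients in finite precision, where the eigenvalues are replaced by small intervals [10, 17]. We use the same remedy.

**THEOREM 4.1.** *Let $E$ be a union of intervals of length at least $\epsilon>0$. Then, for $0\le i<k$,*

$$\lambda_i\le\frac{Ck^2}{\epsilon},\qquad\max_{t\in E}\Big|\prod_{j=i}^{k-1}(1-\lambda_jt)\Big|\le\frac{Ck^8}{\epsilon^3}, \tag{4.1}$$

*where $C$ depends only on $\nu$. If an arbitrary vector $e^j$ is added in step $j$ of* (1.2), *for each $j$, then $x^k$ changes by at most $Ck^8\epsilon^{-3}\sum_{j<k}\|e^j\|$.*

*Proof.* A block of length $n$ is preceded by at least $n-1$ steps, so all blocks involved have $n\le k$. A product of consecutive factors consists of consecutive factors from one block, possibly followed by complete blocks and an initial part of a block. The latter are bounded by one, by Proposition 2.6. It therefore suffices to consider $S=H_l/H_i$, $0\le i<l\le n$, within one block.

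We use Markov's inequality: on an interval $I$ of length $\epsilon$, a polynomial $g$ of degree $q$ satisfies $\max_I|g'|\le2q^2\epsilon^{-1}\max_I|g|$.

First we bound the smallest zero $y_1$. Let $I\subseteq E$ be a closed interval of length $\epsilon$ containing $\xi_0$. Either $y_1>\epsilon$ or $y_1\in I$. In the second case $t^\nu P(t)$ falls from its maximal modulus to zero between $\xi_0$ and $y_1$, and Markov's inequality bounds $y_1-\xi_0$ from below. In both cases

$$y_1\ge\frac{\epsilon}{2(n+\nu)^2}. \tag{4.2}$$

This proves the first bound in (4.1).

Next let $\eta=\epsilon/(8n^3)$, and let $\zeta\in E$ satisfy $\operatorname{dist}(\zeta,Y)\ge\eta$. We claim that

$$|S(\zeta)|\le\frac{16}{y_1\eta^2}. \tag{4.3}$$

Removing leading factors of $S$ with $z_j>\zeta$ does not decrease $|S(\zeta)|$. If no factor remains, (4.3) is clear. So we may assume $z_i<\zeta$. By (2.5), and by (2.9) with $y=z_i$,
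$$y_1s_i^\nu\le f_i(z_i)\le4\eta^{-2}\zeta^{\nu}|H_i(\zeta)| .$$
On the other hand, $\zeta^\nu|H_l(\zeta)|\le4s_i^\nu$. For $l<n$ this follows from (2.11) and $s_l\le s_i$. For $l=n$ it follows from (2.11) and the minimality of $P$, since $H_i\in\Pi_n$. Dividing the two estimates gives (4.3).

Finally, let $I\subseteq E$ be any closed interval of length $\epsilon$. By Markov's inequality, $|S|\ge\frac12\max_I|S|$ on a closed subinterval of length $\epsilon/(4n^2)=2n\eta$. The $n$ open intervals of radius $\eta$ around the points of $Y$ cannot cover this subinterval. Hence (4.3) and (4.2) give
$$\max_I|S|\le\frac{32}{y_1\eta^2}\le\frac{2^{12}n^6(n+\nu)^2}{\epsilon^3}.$$
This proves (4.1). The change in $x^k$ equals $\sum_{j<k}\prod_{j<l<k}(I-\lambda_lB)\,e^j$, where $I$ now denotes the identity, and the last claim follows. ☐

Thus the amplification costs only $O(\log(k/\epsilon))$ digits. Proposition 3.1 and Theorem 3.2 apply to the same parameters, with the speed measured on $E$ as in Remark 3.3.

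**REMARK 4.2.** Enlarging $\Lambda$ can reduce the speed substantially [17], but every stable choice of parameters implicitly makes such an enlargement. Suppose that $n$ positive parameters have sum $T$, and that all products of consecutive factors are bounded by $K\ge1$ on $\Lambda$. Let $t\in\Lambda$ and $|t'-t|\le\epsilon\le1/(2KT)$. The identity
$$r_k(t')-r_k(t)=(t-t')\sum_{j<k}\lambda_jr_j(t')\prod_{j<l<k}(1-\lambda_lt)$$
gives $|r_k(t')|\le2K$ by induction, and then $|r_n(t')-r_n(t)|\le2\epsilon TK^2$.

### 4.2. A matrix-free choice of the enclosure.

Let $N\ge3$. Run $K$ steps of the Lanczos process for $B$, in exact arithmetic, from a vector distributed uniformly on the unit sphere. Let $t_j$ be the eigenvalues of $B$, and let $w_j$ be the squared coordinates of the starting vector in an orthonormal eigenbasis.

If the process breaks down, it has almost surely found all eigenvalues, and we take $E_K=\Lambda$. Otherwise it yields the orthonormal polynomials $\varphi_0,\ldots,\varphi_K$ for the weights $w_j$ at the points $t_j$. For $0<\eta<1$ we then put
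$$\gamma=\frac{\eta^2}{N^3},\qquad E_K=\Big\{t\in[0,1]:\ \sum_{i=0}^K\varphi_i(t)^2\le\frac1\gamma\Big\}.$$
Random starting vectors are used in a similar way to bound extreme eigenvalues in [21]. Below, $\rho_n[E]$ denotes $\rho_n$ for the set $E$.

**PROPOSITION 4.3.** *With probability at least $1-\eta$, we have $\Lambda\subseteq E_K$ and*
$$\rho_n[E_K]\le2\rho_n[\Lambda]\qquad\text{whenever }(n+\nu)\lceil\log_2(1/\gamma)\rceil\le K .$$

*Proof.* A coordinate of the starting vector has density at most $\sqrt{N/(2\pi)}$. So $w_j<\gamma$ has probability at most $\sqrt{N\gamma}=\eta/N$, and with probability at least $1-\eta$ all $w_j\ge\gamma$. Assume this, and assume that no breakdown occurs. Bessel's inequality gives $w_j\sum_i\varphi_i(t_j)^2\le1$. Hence $\Lambda\subseteq E_K$.

Let $R$ have degree at most $K$. Expanding it in the $\varphi_i$ and using the Cauchy–Schwarz inequality, we get
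$$R(t)^2\le\gamma^{-1}\sum_jw_jR(t_j)^2\le\gamma^{-1}\max_jR(t_j)^2,\qquad t\in E_K.$$
Take $R(t)=(t^\nu P(t))^q$, where $P$ is extremal for $\rho_n[\Lambda]$ and $q=\lceil\log_2(1/\gamma)\rceil$. Then $t^\nu|P(t)|\le\sqrt2\,\rho_n[\Lambda]^\nu$ on $E_K$. ☐

Let $n\ge1$ be the worst-case CGLS count in Theorem 1.1(c), and let $q=\lceil\nu/\mu\rceil$. The proof of that part and Lemma 2.2(a) give $\rho_{qn}[\Lambda]\le(\tau\delta)^{2/(2\mu+1)}$. If $K\ge Cn\log(N/\eta)$, then Proposition 4.3 verifies (3.4) for $E_K$, with $qn$ in place of $n$ and $\mu'=\nu$. So one Lanczos run of this length, made once for the matrix, yields both conclusions of Theorem 1.1(c) with probability at least $1-\eta$.

## 5. Conclusion.

For every matrix, one precomputed sequence of positive relaxation parameters gives SIRT the worst-case speed of CGLS up to a constant factor, in exact arithmetic and for smoothness up to a prescribed bound. The method remains linear, its noise error is controlled in every step, and the discrepancy principle gives errors of optimal order. In this worst-case sense, training, data-dependent steps, and longer recurrences can save only a constant factor. On an enclosure made of intervals, the same construction amplifies computational errors only polynomially.

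We have not optimized the constants or tested the strategy numerically, and the blocks are assumed to be computed exactly. The gap between $L$ and $L\log^2L$ for individual right-hand sides remains open.
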